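# The Price of Forbidding Patterns with Structured Sparsity-Inducing Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of Euclidean norms over overlapping groups confines the nonzero pattern of a regularized estimator to a prescribed intersection-closed family. Many choices of groups and weights produce the same family. We ask how many observations the best choice needs in order to select the true pattern, under a Gaussian design. For every family, we determine this number up to a logarithmic factor, through a convex program on the minimal groups that also supplies the weights. The answer can be far larger than for the Lasso. On a planar grid with $K$ orientations, the patterns in a window of $s$ pixels require about $s\min\{K,s\}^2$ observations. Convex patterns thus cost $s^3$ in the plane, and they cost $s^5$ in three dimensions. We also determine how this cost falls when false positives are tolerated, and show that intersecting one estimator per orientation needs only $O(s\log p)$ observations for $p$ variables.

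## 1. Introduction

Regularization by the $\ell_1$-norm is the standard convex method for variable selection, and its sample size is well understood. With a standard Gaussian design and strong enough coefficients, the Lasso identifies $s$ relevant variables among $p$ from about $2s\log(p-s)$ observations (Wainwright, 2009).

Often more is known about the relevant variables than their number. They may form a segment of a chromosome, a box in an image or a convex region of the brain. Jenatton, Audibert and Bach (2011) showed that any intersection-closed family of nonzero patterns can be imposed by a sum of weighted Euclidean norms, and they computed the minimal set of groups that does so. On a grid, these groups are half-planes. Four orientations give rectangles, and more orientations give polygons that approach general convex sets.

This construction leaves the weights free, and it also permits redundant groups. The weights are known to matter (Bach et al., 2012), and good ones have been found for nested groups (Bien, Bunea and Xiao, 2016; Yan and Bien, 2017). On the grid, however, Jenatton et al. (2011) observed that a norm with eight orientations remained hard to use even with their best weights. They did better by fitting one model per orientation and intersecting the selected patterns. Was this a defect of the weights they tried, or of every norm with these patterns?

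Existing theory does not decide the matter. Guarantees for overlapping groups and related penalties concern a given norm, and involve constants or conditions that depend on it (Jenatton et al., 2011; Obozinski and Bach, 2012; Vaiter, Peyré and Fadili, 2018; Qi and Li, 2022). The same holds for results on enlarged supports (Fadili, Malick and Peyré, 2018) and for recent support certificates (Bai, Poon and Liang, 2026). Sharp thresholds are available for disjoint groups (Obozinski, Wainwright and Jordan, 2011; Negahban and Wainwright, 2011). To our knowledge, the sample size has not been optimized over all the sums of norms that encode a given family.

We carry out this optimization here. Section 2 gives a necessary and a sufficient condition for selection. In Section 3, we show that the optimal sample size of any family is governed by one number, computed from its minimal groups. In Section 4, we turn to small patterns in a large grid and obtain bounds that match up to a logarithm in every dimension, for any number of orientations and any number of tolerated false positives. The sample size grows with the square of the number of orientations until it reaches the resolution of the grid, whereas the intersection procedure pays nothing for additional orientations. The lower bounds for exact selection also hold for non-diagonal weight matrices, an extension that Jenatton et al. (2011) left aside.

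**Notation.** We write $[p]=\{1,\dots,p\}$, with $p\ge2$. For $u\in\mathbb R^p$ and $J\subseteq[p]$, the vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere, and $\mathbb R^J$ is the space of such vectors. The indicator of $J$ is $1_J$, the nonzero pattern of $u$ is $\operatorname{supp}u$, and $\circ$ is the entrywise product. For a matrix $X$, we denote by $X_j$ its $j$-th column and by $X_J$ its columns in $J$. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except that for grids they may depend on the parameters $D$ and $C_0$ of Section 4.

## 2. Regularized Least Squares and Pattern Selection

Let $\mathcal P$ be a family of subsets of $[p]$ that is closed under intersection and contains $\varnothing$ and $[p]$. Its members are the *patterns*. Their complements are the *zero patterns*, which form a union-closed family $\mathcal Z$.

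### 2.1 Admissible Norms

A norm is *admissible* for $\mathcal P$ if it has the form
$$\Omega(w)=\sum_{G\in\mathcal G}\|w_G\|_G. \tag{1}$$
Here $\mathcal G$ is a finite list of nonempty groups whose union-closure is $\mathcal Z$, and each $\|\cdot\|_G$ is a norm on $\mathbb R^G$ that is differentiable away from the origin. A group may be listed several times, with different norms. We distinguish two subclasses.

- **Sign-invariant norms:** each $\|w_G\|_G$ depends only on the absolute values of the entries. This includes weighted $\ell_r$-norms with $1<r<\infty$.
- **Diagonal norms:** $\|w_G\|_G=\|d^G\circ w\|_2$, with $d^G$ positive on $G$ and zero elsewhere. Apart from the repetition of groups, these are the norms of Jenatton et al. (2011).

All our upper bounds are attained by diagonal norms.

### 2.2 Optimal Sample Size

We observe $y=X\mathbf w+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has independent standard Gaussian entries and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The noise level $\sigma\in[0,1]$ is arbitrary. For $\mu>0$, we consider
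$$\min_{w\in\mathbb R^p}\ \frac1{2n}\|y-Xw\|_2^2+\mu\,\Omega(w). \tag{2}$$
Given $\Lambda\ge1$, a *signal on $J$* is a vector $\mathbf w\in\mathbb R^J$ with $1\le|\mathbf w_j|\le\Lambda$ for all $j\in J$.

**Definition 1.** The norm $\Omega$ *selects* a nonempty pattern $J$ *with tolerance $m$* if there is $\mu>0$ such that, for every signal $\mathbf w$ on $J$, with probability at least $3/4$, every solution $\hat w$ of (2) satisfies
$$J\subseteq\operatorname{supp}\hat w,\qquad |\operatorname{supp}\hat w\setminus J|\le m,\qquad \|\hat w-\mathbf w\|_2\le\tfrac12\|\mathbf w\|_2. \tag{3}$$
For a class $\mathcal S$ of nonempty patterns, $n^*(\mathcal S,m)$ is the least $n$ such that, for every $\Lambda$, some admissible norm selects all the members of $\mathcal S$ with tolerance $m$. When $m>0$, we require this norm to be sign-invariant.

The norm may depend on $\mathcal S$, $m$, $n$, $\sigma$ and $\Lambda$, and $\mu$ may also depend on $J$. The last condition in (3) is a weak accuracy requirement, which prevents such a well-informed $\mu$ from producing $J$ regardless of the signal.

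### 2.3 Conditions for Selection

Two quantities are attached to a set $J$:
$$L_J=\max_{u\in\mathbb R^J,\ \|u\|_2\le1}\Omega(u),\qquad \Omega_J^c(u)=\sum_{G\in\mathcal G,\ G\cap J=\varnothing}\|u_G\|_G .$$
The first measures the shrinkage applied inside $J$. The second collects the inactive groups, which alone can hold the other variables at zero. A bar denotes an average over a uniform sign vector $\xi$, as in $\bar\Omega^c_J(u)=\mathbb E\,\Omega_J^c(\xi\circ u)$. It has no effect on sign-invariant norms.

The next two results are proved in Appendices A and B, by the primal-dual witness method of Wainwright (2009).

**Proposition 2 (Necessary condition).** *Let $\Omega$ be admissible, $\varnothing\ne J\subseteq H\subseteq[p]$ and $\Lambda\ge10\sqrt p$. Assume that $H=J$ or that $\Omega$ is sign-invariant. Suppose that for every signal on $J$ there is $\mu>0$ such that, with probability at least $3/4$, every solution satisfies $J\subseteq\operatorname{supp}\hat w\subseteq H$ and $\|\hat w-\mathbf w\|_2\le\frac12\|\mathbf w\|_2$. Then*
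$$\bar\Omega^c_J(u)\ge\frac{L_J}{42\sqrt n}\,\|u\|_1\qquad\text{for all }u\in\mathbb R^{H^c}.$$

**Proposition 3 (Sufficient condition).** *Let $\Omega_0(u)=\sum_j\alpha_j|u_j|$ with all $\alpha_j>0$. Let $J\neq\varnothing$, $L\ge\|\alpha_J\|_2$ and $0<\tau\le\min_{j\notin J}\alpha_j$. Assume that*
$$n\ge C\big(|J|+(L/\tau)^2\log p\big),\qquad \mu=1/(32L).$$
*For every $\Lambda$ there is $\eta_0>0$ such that, for every signal on $J$, the following holds with probability at least $3/4$. For all norms $\Omega$ and sets $H\supseteq J$ satisfying*
$$\Omega_0\le\Omega\le(1+\eta_0)\Omega_0,\qquad \Omega(u)\ge\Omega(u_H)+\tau\|u_{H^c}\|_1\ \text{ for all }u, \tag{4}$$
*every solution of (2) has $J\subseteq\operatorname{supp}\hat w\subseteq H$ and $\|\hat w-\mathbf w\|_2\le1/2$.*

The best constant in the comparison of $\Omega_J^c$ with the $\ell_1$-norm appears, as $a(\mathbf J^c)$, in the high-dimensional guarantee of Jenatton et al. (2011). Proposition 2 shows that a dependence on this constant is unavoidable. It remains to see how large it can be made, relative to $L_J$, for many patterns at once.

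## 3. Minimal Groups and Sample Size

Every group that contains a variable $j$ contributes to its shrinkage when $j$ is relevant. When $j$ is irrelevant, only the groups that avoid the true pattern help to discard it. If different patterns need different groups for this task, the shrinkage accumulates. We now quantify this effect.

### 3.1 Separating Groups

We say that a zero pattern $G$ *separates* a pair of sets $(J,T)$ if $G\cap J=\varnothing$ and $G\cap T\ne\varnothing$. The following is a weighted form of the fooling-set argument from communication complexity (Kushilevitz and Nisan, 1997). It is proved in Appendix C, along with the other results of this section.

**Lemma 4.** *Let $(J_i,T_i)$ be finitely many pairs, such that each zero pattern separates at most $M$ of them. Let $\Omega$ be admissible, and let $t_i>0$ satisfy $\bar\Omega^c_{J_i}(u)\ge t_i\|u\|_1$ for all $u\in\mathbb R^{T_i}$. Then the vector $\alpha=\sum_it_i1_{T_i}$ satisfies $\|\alpha_J\|_2\le ML_J$ for every $J\subseteq[p]$.*

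### 3.2 From Patterns to Weights

The *core* of a zero pattern $G$ is
$$A(G)=G\setminus\bigcup\{G'\in\mathcal Z:\ G'\subsetneq G\}.$$
The zero patterns with a nonempty core are the *atoms*. They form the minimal set of groups returned by the backward algorithm of Jenatton et al. (2011). A variable $j$ lies in $A(G)$ exactly when $G^c$ is a maximal pattern avoiding $j$. Such patterns are called copoints in abstract convexity (Edelman and Jamison, 1985).

Give each atom a weight $t_G>0$, and set $\alpha(t)=\sum_Gt_G1_{A(G)}$. We define the *overlap number* of $\mathcal P$ by
$$\Gamma(\mathcal P)=\inf_{t>0}\ \max_{G\text{ atom}}\ \frac{\|\alpha(t)_{G^c}\|_2}{t_G}. \tag{5}$$
This has the form of the Collatz–Wielandt formula for a Perron eigenvalue. It is a convex program in the variables $\log t_G$.

**Theorem 5.** *For every intersection-closed family $\mathcal P$ containing $\varnothing$ and $[p]$,*
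$$c\,\big(p+\Gamma(\mathcal P)^2\big)\ \le\ n^*(\mathcal P\setminus\{\varnothing\},0)\ \le\ C\,\big(p+\Gamma(\mathcal P)^2\log p\big).$$
*The upper bound is attained, for $t$ nearly optimal in (5) and $\eta>0$ small enough, by*
$$\Omega(w)=\sum_{G\text{ atom}}t_G\sum_{j\in A(G)}\Big(w_j^2+\eta^2\|w_{G\setminus\{j\}}\|_2^2\Big)^{1/2}. \tag{6}$$

The term $p$ is present because the full set is among the patterns to be recovered. For this class of targets, groups other than atoms, non-diagonal weights and non-Euclidean norms can together save at most a logarithmic factor.

### 3.3 Examples

Let $\chi_j$ be the number of cores that contain $j$. Then
$$\min_{G\text{ atom}}\|\chi_{G^c}\|_2\le\Gamma(\mathcal P)\le\max_{G\text{ atom}}\|\chi_{G^c}\|_2 .$$
The upper bound comes from $t=1$. For the lower bound, given $t$, consider the atom of smallest weight.

- **Lasso, group Lasso and hierarchies:** each variable lies in one core, so $\Gamma\le\sqrt p$.
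- **Sequences and rectangles:** we have $\chi_j\le2$ and $\chi_j\le4$ respectively, so again $\Gamma=O(\sqrt p)$.
- **Bounded cardinality:** let $\mathcal P$ consist of $[p]$ and all sets of at most $k$ variables, with $1\le k<p$. The atoms are the sets of size $p-k$, and each equals its core. Hence $\Gamma=\sqrt k\binom{p-1}{k}$. Forbidding the patterns of intermediate size can therefore cost exponentially many observations.

When all cores are singletons, the norm (6) uses each atom once. In general it repeats atoms, and a short list of groups can be costly.

**Proposition 6.** *Suppose that all singletons are patterns, and let $\Lambda\ge10\sqrt p$. If a diagonal norm selects every singleton with tolerance $0$, then $n\ge c\,p/|\mathcal G|$.*

On a square grid, the minimal set of groups for rectangles has at most $4\sqrt p$ elements. With any weights, it needs at least $c\sqrt p$ observations to select a single pixel. With repetitions, $O(\log p)$ observations suffice, as the next section shows.

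## 4. Half-Spaces on a Grid

We now consider small patterns among many variables. The variables are the $p$ points of a cube in $\mathbb Z^D$, with $D\ge2$. Let $\Theta$ be a set of $K$ unit vectors, the *orientations*, with $\Theta=-\Theta$ and containing the coordinate directions. We assume that they are well spread: every unit vector lies within distance
$$\delta=C_0K^{-1/(D-1)}$$
of $\Theta$. In the plane, the multiples of the angle $2\pi/K$ qualify, with $C_0=\pi$, when 4 divides $K$. We also allow $\Theta$ to be the whole sphere, in which case $K=\infty$ and $\delta=0$.

The patterns are the intersections of the grid with any number of half-spaces whose normals lie in $\Theta$, with arbitrary real offsets. Each pattern is the set of lattice points of its convex hull. For $K=\infty$, every subset of the grid with this property is a pattern.

### 4.1 The Cost of Orientations

Let $\ell\ge1$ be an integer with $v=(2\ell+1)^D\le p$. We denote by $\mathcal S(s,v)$ the class of nonempty patterns that have at most $s$ variables and fit in a cubic window of $v$ variables. The window may be anywhere in the grid.

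**Theorem 7.** *Let $v^{1-1/D}\le s\le v$ and $0\le m<v$, and set*
$$\kappa=\min\Big\{K,\ \Big(\frac v{m+1}\Big)^{D-1}\Big\}.$$
*Then*
$$c\,s\,\kappa^2\ \le\ n^*(\mathcal S(s,v),m)\ \le\ C\,s\,\kappa^2\log p .$$

The proof is in Appendix D. The table lists some special cases, up to the factor $\log p$.

| Patterns to be selected | Tolerance | Sample size |
|---|---|---|
| Rectangles in a window of $s$ pixels | $0$ | $s$ |
| Polygons with $K$ orientations in a window of $s$ pixels | $0$ | $s\min\{K,s\}^2$ |
| Convex sets in a window of $s$ pixels | $m$ | $s^3/(m+1)^2$ |
| Convex sets in a window of $s$ voxels ($D=3$) | $0$ | $s^5$ |
| Convex sets of at most $s$ pixels in an $s\times s$ window | $0$ | $s^5$ |
| The same class | $s$ | $s^3$ |

The last class contains digital line segments. It shows that the difficulty goes beyond a few boundary pixels: the cost remains cubic when $s$ false positives are allowed.

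For $D=2$ and $m=0$, the threshold $K\approx v$ has a simple meaning. Half-planes cut on the order of $v^2$ distinct subsets out of the window (Koplowitz, Lindenbaum and Bruckstein, 1990), which is about $v$ per pixel. Further orientations do not increase the order of this count.

**Comparison with the Lasso and with other combined norms.** The Lasso selects every pattern in the table from $O(s\log p)$ observations, without using the geometry. Imposing convexity through a norm (1) can thus be polynomially worse than ignoring it, even though the prior is correct. Negahban and Wainwright (2011) showed that a block norm on two regression tasks can lose a constant factor to the Lasso when their supports overlap little. Oymak et al. (2015) showed that, for simultaneously structured models, a combination of norms does essentially no better than the best of its terms. Here the combination does much worse than its terms used separately, as we now show.

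### 4.2 One Estimator per Orientation

For $\theta\in\Theta$ and $\eta>0$, consider
$$\Omega_\theta(w)=\sum_j\Big(w_j^2+\eta^2\sum_{k\ne j,\ \theta^\top(k-j)\ge0}w_k^2\Big)^{1/2}. \tag{7}$$
This is a diagonal norm whose groups are the nested half-spaces of orientation $\theta$. The intersected structured lasso of Jenatton et al. (2011) solves (2) once per orientation and keeps the variables selected every time.

**Theorem 8.** *Let $n\ge Cs\log p$ and $\mu=1/(32\sqrt s)$. For every $\Lambda$ there is $\eta>0$ with the following property. For every signal on a pattern $J$ with $1\le|J|\le s$, with probability at least $3/4$, any solutions $\hat w^\theta$ obtained with the norms (7) satisfy*
$$\bigcap_{\theta\in\Theta}\operatorname{supp}\hat w^\theta=J .$$
*The constant $C$ does not depend on $\Theta$.*

The proof is in Appendix E. With these weights, the procedure behaves like the Lasso followed by taking the hull. It allows the same patterns as a single norm built on all the orientations. Yet for convex sets in a window of $s$ pixels it needs $O(s\log p)$ observations, while every single admissible norm needs at least $cs^3$.

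## 5. Conclusion

We have determined, up to a logarithm, the sample size of the best sum of group norms that imposes a given family of patterns. It is governed by the number of minimal groups needed to exclude each variable. Sequences, rectangles and hierarchies are inexpensive, whereas convex sets carry a polynomial cost that no weights remove. This supports the empirical preference of Jenatton et al. (2011) for intersecting patterns, although our constants are too crude to predict the gap at eight orientations.

The lower bounds concern the nonzero pattern of the estimator itself. They do not concern prediction error, nor estimators followed by thresholding, since admissible norms can be arbitrarily close to the $\ell_1$-norm. We have not determined the exact logarithmic factors, and correlated designs remain to be studied.

## Appendix A. Proof of Proposition 2

We first record some standard facts. All solutions of (2) have the same fitted vector $X\hat w$, and $z=(y-X\hat w)/(n\mu)$ satisfies $X^\top z\in\partial\Omega(\hat w)$. Therefore
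$$z^\top X\hat w=\Omega(\hat w),\qquad z^\top Xu\le\Omega(u)\quad\text{for all }u. \tag{8}$$
The first identity gives $(y-X\hat w)^\top X\hat w\ge0$, and hence $\|X\hat w\|_2\le\|y\|_2$.

**Choice of the signal.** Let $k=|J|$, and let $e\in\mathbb R^J$ be a unit vector with $\Omega(e)=L_J$. A subgradient at $e$ of the restriction of $\Omega$ to $\mathbb R^J$ has length at most $L_J$ and inner product $L_J$ with $e$. It thus equals $L_Je$, so that $\Omega(u)\ge L_J\,e^\top u$ on $\mathbb R^J$.

Take $\mathbf w=9\sqrt k\,e+\varsigma$, where $\varsigma\in\{\pm1\}^J$ satisfies $\varsigma_je_j\ge0$ for all $j$. This is a signal on $J$, with $e^\top\mathbf w\ge9\sqrt k$ and $\|\mathbf w\|_2\le10\sqrt k$.

Since $\mathbb E\|y\|_2^2\le101nk$, Markov's inequality gives $\|y\|_2\le21\sqrt{nk}$ with probability at least $3/4$. Let $\mathcal E$ be the intersection of this event with the event in the hypothesis, so that $\mathbb P(\mathcal E)\ge1/2$.

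On $\mathcal E$, we have $e^\top\hat w\ge4\sqrt k$. We also have $\Omega(\hat w)\ge\Omega(\hat w_J)$, either because $H=J$ or because a sign-invariant norm is monotone in the absolute values of the entries. By (8),
$$\|z\|_2\ge\frac{\Omega(\hat w)}{\|y\|_2}\ge\frac{4L_J}{21\sqrt n}\ge\tau,\qquad\text{where }\tau=\frac{L_J}{6\sqrt n}.$$

**Conditioning.** Let $\tilde w$ be the solution of least Euclidean norm of (2) restricted to $\mathbb R^H$, and let $\tilde z=(y-X\tilde w)/(n\mu)$. Both depend only on $(X_H,\varepsilon)$. On $\mathcal E$, the restricted and full problems have the same value. Hence $\tilde w$ solves the full problem, $J\subseteq\operatorname{supp}\tilde w$ and $\|\tilde z\|_2\ge\tau$.

When $J\subseteq\operatorname{supp}\tilde w$, the terms of (1) whose groups meet $J$ are differentiable at $\tilde w$. Let $b$ be the sum of their gradients, restricted to $H^c$. It also depends only on $(X_H,\varepsilon)$. On $\mathcal E$, optimality gives $X_{H^c}^\top\tilde z\in b+\mathcal B$, where
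$$\mathcal B=\{x\in\mathbb R^{H^c}:\ x^\top u\le\Omega^c_J(u)\text{ for all }u\in\mathbb R^{H^c}\}$$
is convex and symmetric.

Conditionally on $(X_H,\varepsilon)$, the vector $X_{H^c}^\top\tilde z$ is distributed as $\|\tilde z\|_2\,g$, with $g$ standard Gaussian. The inequality of Anderson (1955) states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Together with $\|\tilde z\|_2\ge\tau$, it yields
$$\tfrac12\le\mathbb P(\mathcal E)\le\mathbb P(\tau g\in\mathcal B).$$

**Averaging.** Let $u\in\mathbb R^{H^c}$, which we may take nonnegative. Using the signs of $g$ as the random signs, we get
$$\bar\Omega^c_J(u)\ge\tau\sum_ju_j\,\mathbb E\big[|g_j|\,1_{\{\tau g\in\mathcal B\}}\big].$$
Since $\mathbb P(|g_j|\le x)\le0.8x$, each expectation is at least $\int_0^\infty(\frac12-0.8x)_+\,dx>\frac17$. ∎

## Appendix B. Proof of Proposition 3

We first solve the problem for $\Omega_0$. Let $k=|J|$ and $r=(\alpha_j\operatorname{sign}\mathbf w_j)_{j\in J}$, and let $\Pi$ be the orthogonal projection on the span of $X_J$. Define $w^0\in\mathbb R^J$ and $z^0$ by
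$$w^0=\mathbf w+(X_J^\top X_J)^{-1}(X_J^\top\varepsilon-n\mu r),$$
$$z^0=\frac{y-Xw^0}{n\mu}=X_J(X_J^\top X_J)^{-1}r+\frac{(I-\Pi)\varepsilon}{n\mu}.$$

The smallest singular value of $X_J$ is below $\sqrt n-\sqrt k-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). By this bound and Markov's inequality, each of the events
$$\sigma_{\min}(X_J)\ge\tfrac12\sqrt n,\quad\|\Pi\varepsilon\|_2\le5\sqrt k,\quad\|\varepsilon\|_2\le5\sqrt n,\quad\|X\|_F\le5\sqrt{np} \tag{9}$$
fails with probability at most $1/25$, when $C$ is large. On these events,
$$\|w^0-\mathbf w\|_2\le10\sqrt{k/n}+4\mu L\le\tfrac14,\qquad\|z^0\|_2\le162\,L/\sqrt n .$$
The vector $z^0$ is independent of $X_{J^c}$. A union bound therefore gives $\max_{j\notin J}|X_j^\top z^0|\le\tau/2$, outside a further event of probability at most $1/25$. From now on we work on the intersection of these five events, which has probability at least $4/5$.

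The vector $w^0$ has the signs of $\mathbf w$, and $X_J^\top z^0=r$. Let $F_0$ be the objective (2) with the norm $\Omega_0$. For every $u$,
$$\begin{aligned}F_0(u)-F_0(w^0)&=\frac{\|X(u-w^0)\|_2^2}{2n}+\mu\big(\Omega_0(u)-z^{0\top}Xu\big)\\&\ge\frac{\|X(u-w^0)\|_2^2}{2n}+\frac{\mu\tau}2\|u_{J^c}\|_1 .\end{aligned}$$

Now let $\hat w$ be a solution for a norm $\Omega$ satisfying (4), with scaled residual $z$. Comparing its objective with that of $w^0$ gives
$$F_0(\hat w)-F_0(w^0)\le\mu\eta_0\,\Omega_0(w^0)\le\mu\eta_0\|\alpha\|_1(\Lambda+1).$$
Thus $X(\hat w-w^0)$ and $\hat w_{J^c}$ tend to zero with $\eta_0$. By (9), so do $\hat w-w^0$ and $X^\top(z-z^0)$. All these bounds are deterministic and do not depend on $\mathbf w$ or $\Omega$.

For $\eta_0$ small enough, we obtain $\|\hat w-\mathbf w\|_2\le1/2$, which implies $J\subseteq\operatorname{supp}\hat w$. We also obtain $|X_j^\top z|<\tau$ for all $j\notin J$. Finally, (4) and (8) give
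$$\Omega(\hat w_H)+\tau\|\hat w_{H^c}\|_1\le\Omega(\hat w)=z^\top X\hat w\le\Omega(\hat w_H)+\sum_{j\notin H}|X_j^\top z|\,|\hat w_j| ,$$
which forces $\hat w_{H^c}=0$. ∎

## Appendix C. Proofs of Lemma 4, Theorem 5 and Proposition 6

### C.1 Proof of Lemma 4

Only the groups that separate $(J_i,T_i)$ contribute to $\bar\Omega^c_{J_i}(u_{T_i})$. Each averaged group norm is sign-invariant, so its value at $u_{T_i}$ is at most its value at $u$. Hence, for $u\in\mathbb R^J$,
$$\sum_j\alpha_j|u_j|=\sum_it_i\|u_{T_i}\|_1\le\sum_i\bar\Omega^c_{J_i}(u_{T_i})\le M\,\bar\Omega(u)\le ML_J\|u\|_2 .$$
It remains to take $u=\alpha_J$. ∎

### C.2 Proof of Theorem 5

**Lower bound.** Let $n=n^*(\mathcal P\setminus\{\varnothing\},0)$. Lemma 9 gives $n\ge3p/8$.

Fix $\Lambda\ge10\sqrt p$ and a norm that selects all nonempty patterns. Consider the pairs $(G^c,A(G))$, one for each atom $G$. A zero pattern that separates this pair is contained in $G$ and meets its core, so it equals $G$. Thus Lemma 4 applies with $M=1$.

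By Proposition 2, we may take $t_G=L_{G^c}/(42\sqrt n)$ when $G\ne[p]$. If $[p]$ is an atom, any small enough $t_{[p]}>0$ is valid, and its ratio in (5) is zero. For the other atoms, Lemma 4 gives
$$\|\alpha(t)_{G^c}\|_2\le L_{G^c}=42\sqrt n\,t_G .$$
Therefore $\Gamma(\mathcal P)\le42\sqrt n$.

**Upper bound.** Let $j\in Z\in\mathcal Z$. A minimal zero pattern that contains $j$ and lies in $Z$ is an atom whose core contains $j$. It follows that the norm (6) is admissible and that all entries of $\alpha(t)$ are positive.

Choose $t$ for which the maximum in (5) is at most $\Gamma'=(\Gamma(\mathcal P)^2+1)^{1/2}$, and put $\alpha=\alpha(t)$. As $\eta\to0$, the norm (6) decreases to $\Omega_0(u)=\sum_j\alpha_j|u_j|$, uniformly on the unit sphere.

Let $J$ be a nonempty pattern, $L=\|\alpha_J\|_2$ and $\tau=L/\Gamma'$. Each $j\notin J$ lies in the core of an atom $G\subseteq J^c$, and
$$\alpha_j\ge t_G\ge\|\alpha_{G^c}\|_2/\Gamma'\ge\tau .$$
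The term $(G,j)$ of (6) vanishes at $u_J$ and is at least $\tau|u_j|$ at $u$. All the other terms are at least as large at $u$ as at $u_J$. Thus (4) holds with $H=J$ when $\eta$ is small, and Proposition 3 applies once $n\ge C(p+\Gamma'^2\log p)$. There are finitely many patterns, so one value of $\eta$ serves for all. ∎

### C.3 Proof of Proposition 6

Let $j$ maximize $L_{\{j\}}=\sum_Gd^G_j$, and call this maximum $L$. Proposition 2 with $H=J=\{j\}$ and $u=1_{J^c}$, followed by the Cauchy–Schwarz inequality, gives
$$\frac{L(p-1)}{42\sqrt n}\le\sum_G\|d^G\|_2\le\Big(|\mathcal G|\sum_k\sum_G(d_k^G)^2\Big)^{1/2}\le L\sqrt{p\,|\mathcal G|}.\qquad∎$$

## Appendix D. Proof of Theorem 7

Throughout this appendix, $q=D-1$.

### D.1 Lower Bound

We apply Lemma 4 to pairs made of a slab and a thin strip above it. A convex pattern that contains the slab and misses part of the strip must have a nearly flat upper boundary, so its complement separates only a bounded number of pairs.

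Let $n=n^*(\mathcal S(s,v),m)$ and $\gamma=\max\{\delta,(m+1)/v\}$. Then $\gamma^{-q}$ is within a constant factor of $\kappa$. The class contains a box with at least $s/2$ variables, so $n\ge3s/16$ by Lemma 9. We may therefore assume that $\gamma\le\gamma_0$, where the small constant $\gamma_0$ is chosen last. In particular, $\ell$ is large.

Fix $\Lambda\ge10\sqrt p$ and a norm that selects the class. Translate the grid so that it contains the window $\{-\ell,\dots,\ell\}^D$, and write its points as $(x,h)\in\mathbb Z^q\times\mathbb Z$.

**Step 1: slopes.** The *slope* of an orientation $(\theta',\theta_D)$ with $\theta_D>0$ is $-\theta'/\theta_D$. Since $\Theta$ is well spread, there is a constant $C_1$ such that every $a\in\mathbb R^q$ with $\|a\|_1\le1/7$ lies within $\ell_1$-distance $C_1\gamma$ of the slope of an element of $\Theta$. Set
$$R=\lfloor c_1\gamma^{-1/D}\rfloor,\qquad c_1=\min\{1/48,\ C_1^{-1/D}\}.$$
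Since $1/v\le\gamma\le\gamma_0$, we have
$$1\le R\le\ell/16,\qquad C_1\gamma\le R^{-D},\qquad R^{-q}\le C\gamma\ell .$$

Call $a$ *regular* if every closed interval of length $C_2R^{-q}$ contains a number $h-a^\top x$ with $(x,h)\in\mathbb Z^D$ and $\|x\|_\infty\le R$. By translation, the same is then true with $x$ in any cube of radius $R$ centered at a lattice point.

Consider the two $\ell_1$-balls of radius $1/256$ around $\pm e_1/8$, where $e_1$ is the first coordinate vector. Apply Lemma 11 with a constant $M$ so large that at least half of each ball is non-exceptional, and put $C_2=4M+2$. Moving $a$ by $C_1\gamma$ in $\ell_1$-norm changes $a^\top x$ by at most $R^{-q}$ when $\|x\|_\infty\le R$. Hence every point within $C_1\gamma$ of a non-exceptional one is regular.

Let $\zeta=C_3\gamma\ell$, for a constant $C_3\ge C_1$ that is large enough for Step 2 and for $\zeta\ge2C_2R^{-q}$. In each ball, take a maximal $100C_3\gamma$-separated set of non-exceptional points. By comparison of volumes, it has at least $c\gamma^{-q}$ elements. Replace each of them by a slope of $\Theta$ at distance at most $C_1\gamma$.

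We obtain two sets $\Sigma_\pm$ of regular slopes of $\Theta$, within distance $1/128$ of $\pm e_1/8$, such that
$$|\Sigma_\pm|\ge c\gamma^{-q},\qquad\|a-a'\|_1>72\zeta/\ell\quad\text{for distinct }a,a'\in\Sigma_+\cup\Sigma_- . \tag{10}$$

**Step 2: pairs.** Let $\omega=\lceil s/(1000\,v^{1-1/D})\rceil$. For $\gamma_0$ small, $8\zeta+\omega\le\ell/100$. Put $Q=[-\ell/4,\ell/4]^q$ and $Q'=[-\ell/2,\ell/2]^q$.

Let $\mathcal F$ be the set of functions $f(x)=a^\top x+b$ with $a\in\Sigma_+\cup\Sigma_-$, $b\in\zeta\mathbb Z$ and $|b|\le\ell/2$. For $f\in\mathcal F$, define the sets of lattice points
$$J_f=\{(x,h):\ \|x\|_\infty\le\ell,\ \ f(x)-\omega<h\le f(x)\},$$
$$T_f=\{(x,h):\ x\in Q,\ \ f(x)+7\zeta<h\le f(x)+8\zeta\},$$
$$U_f=\{(x,h):\ x\in Q,\ \ f(x)<h\le f(x)+\zeta\}.$$
They all lie in the window. The slab $J_f$ is a pattern with $\omega v^{1-1/D}\le s$ variables, so it belongs to the class.

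We claim that $|U_f|>m$. The cube $Q$ contains at least $c(\ell/R)^q$ disjoint lattice cubes of radius $R$. The interval $(b,b+\zeta]$ contains at least $c\zeta R^q$ disjoint closed intervals of length $C_2R^{-q}$. By regularity, each combination of a cube and an interval gives a different point of $U_f$. Thus $|U_f|\ge cC_3\gamma\ell^D$, with $c$ independent of $C_3$. This is at least $\gamma v\ge m+1$ when $C_3$ is large.

**Step 3: upper boundaries.** Let $P$ be a pattern containing $J_f$, and let $\phi_P(x)=\max\{h\in\mathbb R:(x,h)\in\operatorname{conv}P\}$. This function is concave. We claim that if $P$ misses a lattice point $(x_0,h_0)$ with $x_0\in Q$ and $f(x_0)<h_0\le f(x_0)+\lambda$, then
$$f-\zeta\le\phi_P\le f+4\lambda+3\zeta\quad\text{on }Q'. \tag{11}$$

For the lower bound, apply regularity around each of the $2^q$ points with coordinates $\pm\lceil3\ell/4\rceil$. In every orthant, this gives a lattice point $x$ with all $|x_i|\in[\ell/2,\ell]$ and $\lfloor f(x)\rfloor\ge f(x)-\zeta$. The points $(x,\lfloor f(x)\rfloor)$ belong to $J_f$, and the convex hull of their projections contains $Q'$. Concavity gives $\phi_P\ge f-\zeta$ on $Q'$.

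For the upper bound, note that $P$ contains $(x_0,\lfloor f(x_0)\rfloor)$ and all the lattice points of its convex hull. Hence $\phi_P(x_0)<h_0$. The concave function $\psi=\phi_P-f+\zeta$ is thus nonnegative on $Q'$, with $\psi(x_0)\le\lambda+\zeta$. For $x\in Q'$, we can write $x_0=\frac14x+\frac34x'$ with $x'\in Q'$. Therefore $\psi(x)\le4\psi(x_0)$, which proves (11).

We draw two consequences.

*(a) Each zero pattern separates at most 37 of the pairs $(J_f,T_f)$.* If $P^c$ separates $(J_f,T_f)$, then (11) holds with $\lambda=8\zeta$. Two such functions therefore differ by at most $36\zeta$ on $Q'$. By (10), they have the same slope, and this leaves at most 37 offsets.

*(b) With $t_f=L_{J_f}/(42\sqrt n)$, we have $\bar\Omega^c_{J_f}(u)\ge t_f\|u\|_1$ on $\mathbb R^{T_f}$.* If $m=0$, this is Proposition 2 with $H=J_f$. If $m>0$, consider a solution satisfying (3) for $J=J_f$. By Lemma 10, its support is almost surely a pattern. It misses a point of $U_f$, because $|U_f|>m$. By (11) with $\lambda=\zeta$, it avoids $T_f$. Proposition 2 then applies with $H=T_f^c$.

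By Lemma 4, the vector $\alpha=\sum_ft_f1_{T_f}$ satisfies
$$t_f\ge\frac{c}{\sqrt n}\,\|\alpha_{J_f}\|_2\qquad\text{for all }f\in\mathcal F. \tag{12}$$

**Step 4: the least penalized variable.** Let $B$ be the set of lattice points of $Q\times[-\ell/4,\ell/4]$, and let $j=(x_0,h_0)$ minimize $\alpha$ over $B$. For each slope $a\in\Sigma_+\cup\Sigma_-$, exactly one $f\in\mathcal F$ with this slope has $j\in T_f$. Call it $f_a$. In particular, $\alpha_j>0$.

Consider the lattice points $x\in Q$ whose first coordinate has absolute value at least $\ell/8$ and sign opposite to that of the first coordinate of $x_0$, counting zero as positive. There are at least $c\ell^q$ of them. For such $x$, we have
$$\ell/100\le|a^\top(x-x_0)|\le\ell/8 .$$
The sign of $a^\top(x-x_0)$ is constant over these $x$ and $a\in\Sigma_+$, and is the opposite for $a\in\Sigma_-$. Let $\Sigma$ be the one of these two sets for which this sign is opposite to that of $h_0$.

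For $a\in\Sigma$, the $\omega$ points of $J_{f_a}$ above such an $x$ have heights $h_0+a^\top(x-x_0)-r$, with $0\le r\le8\zeta+\omega\le\ell/100$. They all lie in $B$. Hence $|J_{f_a}\cap B|\ge c\,\omega\ell^q\ge cs$. By (10) and (12),
$$\alpha_j\ge\sum_{a\in\Sigma}t_{f_a}\ge c\,\gamma^{-q}\sqrt{s/n}\;\alpha_j .$$
It follows that $n\ge c\,s\gamma^{-2q}\ge c\,s\kappa^2$. ∎

### D.2 Upper Bound

Let $\gamma'=c_2(m+1)/v$, for a small constant $c_2$. If $\delta>\gamma'/2$, put $\Theta'=\Theta$. Otherwise, let $\Theta'$ be a maximal $(\gamma'/2)$-separated subset of $\Theta$, so that every unit vector is within $\gamma'$ of $\Theta'$. In both cases, $|\Theta'|\le C\kappa$.

With the norms (7), define
$$\Omega(w)=\sum_{\theta\in\Theta'}\Omega_\theta(w)+\eta\sum_{G\text{ atom}}\|w_G\|_2 .$$
This norm is admissible and diagonal. It decreases to $|\Theta'|\,\|w\|_1$ as $\eta\to0$, uniformly on the unit sphere.

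For $J\in\mathcal S(s,v)$, let
$$H_\theta=\Big\{j:\ \theta^\top j\le\max_{k\in J}\theta^\top k\Big\},\qquad H=\bigcap_{\theta\in\Theta'}H_\theta . \tag{13}$$
If $j\notin H_\theta$, the $j$-th term of $\Omega_\theta$ vanishes on $\mathbb R^{H_\theta}$. Hence $\Omega(u)\ge\Omega(u_H)+\|u_{H^c}\|_1$. Proposition 3 applies with $\tau=1$ and $L=|\Theta'|\sqrt s$, once $n\ge Cs\kappa^2\log p$ and $\eta$ is small. It remains to prove that $|H\setminus J|\le m$.

In the first case, $H=J$. In the second, let $j\in H\setminus J$, and let $r>0$ be its Euclidean distance to $\operatorname{conv}J$. Choose $\theta\in\Theta'$ within $\gamma'$ of the unit vector pointing to $j$ from its projection on $\operatorname{conv}J$. Since $j\in H_\theta$, some $k\in J$ satisfies
$$0\ge\theta^\top(j-k)\ge r-\gamma'\|j-k\|_2\ge r-\gamma'(r+2\sqrt D\,\ell).$$
Thus $r\le4\sqrt D\,\gamma'\ell$. By Lemma 12, $|H\setminus J|\le C\gamma'\ell^D$, which is less than $m+1$ when $c_2$ is small. ∎

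## Appendix E. Proof of Theorem 8

For every $\theta$, we have $\|u\|_1\le\Omega_\theta(u)\le(1+p\eta)\|u\|_1$. With $H_\theta$ as in (13), we also have $\Omega_\theta(u)\ge\Omega_\theta(u_{H_\theta})+\|u_{H_\theta^c}\|_1$.

Apply Proposition 3 with $\alpha=1_{[p]}$, $\tau=1$ and $L=\sqrt s$. Its event covers all these norms at once. On it, $J\subseteq\operatorname{supp}\hat w^\theta\subseteq H_\theta$ for every $\theta$. Since $J$ is a pattern, $\bigcap_{\theta\in\Theta}H_\theta=J$. ∎

## Appendix F. Technical Lemmas

The first lemma is a standard dimension count.

**Lemma 9.** *For every $J\in\mathcal S$ and every $m$, we have $n^*(\mathcal S,m)\ge3|J|/8$.*

*Proof.* Let $n=n^*(\mathcal S,m)$. Draw $\mathbf w$ uniformly from the sphere of radius $\Lambda$ in $\mathbb R^J$, independently of $(X,\varepsilon)$. It is a signal with probability $1-o(1)$ as $\Lambda\to\infty$.

Let $\Pi$ project on the row space of $X_J$, and put $\mathbf w'=2\Pi\mathbf w-\mathbf w$. The triples $(X,\varepsilon,\mathbf w)$ and $(X,\varepsilon,\mathbf w')$ have the same law and give the same $y$. With probability at least $1/2-o(1)$, a solution is therefore within $\Lambda/2$ of both vectors. In that case $\|\mathbf w-\mathbf w'\|_2\le\Lambda$, that is, $\|\Pi\mathbf w\|_2^2\ge3\Lambda^2/4$. By Markov's inequality, this has probability at most $4n/(3|J|)$. ∎

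The next lemma is a random-design version of the theorem of Jenatton et al. (2011) on the patterns of solutions.

**Lemma 10.** *Let $\Omega$ be admissible and sign-invariant, and fix $\mu>0$ and a signal on $J\neq\varnothing$. Almost surely, every solution whose support contains $J$ has its support in $\mathcal P$.*

*Proof.* Suppose that a solution has support $I\supseteq J$, with $I\notin\mathcal P$. Then there is $j\notin I$ such that every group containing $j$ meets $I$. The corresponding terms of (1) are differentiable at $\hat w$ and even in $w_j$. Hence $X_j^\top z=0$, while $z\ne0$ by (8).

But $z$ is also the scaled residual of the problem restricted to $\mathbb R^I$, which is independent of $X_j$. The event thus has probability zero, for each of the finitely many pairs $(I,j)$. ∎

We next show that most hyperplanes pass close to many lattice points.

**Lemma 11.** *Let $q,R\ge1$ be integers and $M>0$. In any axis-parallel unit cube of $\mathbb R^q$, all $a$ outside an exceptional set of volume at most $1/M$ have the following property. Every real number is within $2MR^{-q}$ of some $h-a^\top x$, with $h\in\mathbb Z$, $x\in\mathbb Z^q$ and $\|x\|_\infty\le R$.*

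*Proof.* Let $\beta=MR^{-q}$. We may assume that $\beta<1/2$. Let $W_a\subseteq\mathbb R/\mathbb Z$ be the set of points within $\beta$ of some $a^\top x$ with $x\in\{1,\dots,R\}^q$.

Take $a$ uniform in the cube and $b$ uniform in $\mathbb R/\mathbb Z$, independently. Modulo 1, the variables $a^\top x-b$ are uniform and pairwise independent. The number of them within $\beta$ of zero has mean $2M$ and variance at most $2M$. Chebyshev's inequality gives $\mathbb P(b\notin W_a)\le1/(2M)$.

By Markov's inequality, $W_a$ has measure greater than $1/2$, except for a set of $a$ of volume at most $1/M$. Such a set meets all its translates, so $W_a-W_a=\mathbb R/\mathbb Z$. This gives the property. ∎

The last lemma counts the lattice points near a lattice polytope. It has no additive error term, which matters at distances below the grid spacing.

**Lemma 12.** *Let $P\subset\mathbb R^D$ be a polytope with integer vertices, contained in an axis-parallel cube of side $2\ell$. For $0<t\le\ell$, at most $Ct\ell^{D-1}$ lattice points lie outside $P$ and within $\ell_\infty$-distance $t$ of it.*

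*Proof.* Let $E=[-1,1]^D$, and let $k\le\ell$ be a positive integer. Adding the segment $[-k,k]e_i$ to a compact convex set lengthens each of its nonempty sections parallel to $e_i$ by $2k$. Doing this for each $i$ in turn shows that both the volume of $(P+kE)\setminus P$ and its number of lattice points are at most $Ck\ell^{D-1}$. Taking $k=\lceil t\rceil$ settles the case $t\ge1$.

Now let $t<1$, and let $\psi$ be the $\ell_\infty$-distance to $P$. The set $\{(x,h):\psi(x)\le h\le1\}$ is the convex hull of $P\times\{0\}$ and $(P+E)\times\{1\}$, so its vertices are integral. Triangulate its lower facets other than $P\times\{0\}$, without adding vertices, and project to $\mathbb R^D$. This covers $(P+E)\setminus P$ by lattice simplices of total volume at most $C\ell^{D-1}$. On each of them, $\psi$ is affine and takes integer values at the vertices.

Fix such a simplex $\Delta$, and translate one of its vertices to the origin. Its edges generate a sublattice $\mathbb L$ of index $D!\operatorname{vol}\Delta$. The linear part of $\psi$ induces a homomorphism $\mathbb Z^D/\mathbb L\to\mathbb R/\mathbb Z$, which agrees with $\psi$ modulo 1 on $\Delta$. Its image is a finite cyclic group, and each value is taken equally often. Hence a proportion at most $t$ of the classes is mapped into $(0,t]$.

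Distinct lattice points of $\Delta$ that are not vertices lie in distinct classes, since their barycentric coordinates are in $[0,1)$. Thus $\Delta$ contains at most $t\,D!\operatorname{vol}\Delta$ lattice points with $0<\psi\le t$. Summing over the simplices completes the proof. ∎

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 1955.

F. Bach, R. Jenatton, J. Mairal and G. Obozinski. Structured sparsity through convex optimization. *Statistical Science*, 27, 2012.

Y. Bai, C. Poon and J. Liang. Adaptive dimension reduction for overlapping group sparsity. arXiv:2601.20697, 2026.

J. Bien, F. Bunea and L. Xiao. Convex banding of the covariance matrix. *Journal of the American Statistical Association*, 111, 2016.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

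P. H. Edelman and R. E. Jamison. The theory of convex geometries. *Geometriae Dedicata*, 19, 1985.

J. Fadili, J. Malick and G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM Journal on Optimization*, 28, 2018.

R. Jenatton, J.-Y. Audibert and F. Bach. Structured variable selection with sparsity-inducing norms. *Journal of Machine Learning Research*, 12, 2011. arXiv:0904.3523.

J. Koplowitz, M. Lindenbaum and A. Bruckstein. The number of digital straight lines on an $N\times N$ grid. *IEEE Transactions on Information Theory*, 36, 1990.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

S. Negahban and M. J. Wainwright. Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Transactions on Information Theory*, 57, 2011.

G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

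G. Obozinski, M. J. Wainwright and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Annals of Statistics*, 39, 2011.

S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, 61, 2015.

M. Qi and T. Li. The non-overlapping statistical approximation to overlapping group lasso. arXiv:2211.09221, 2022.

S. Vaiter, G. Peyré and J. Fadili. Model consistency of partly smooth regularizers. *IEEE Transactions on Information Theory*, 64, 2018.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55, 2009.

X. Yan and J. Bien. Hierarchical sparse modeling: a choice of two group lasso formulations. *Statistical Science*, 32, 2017.
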